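\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\def\E{\mathbb{E}}
\def\Pr{\mathrm{Pr}}
\def\cT{\mathcal{T}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{slemma}{Lemma}[section]

\title{\large\textbf{Borrowing external controls with exact size, no loss of power, and asymptotically optimal gain in normal linear trials with many covariates}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust methods for adding external controls to a randomized trial typically promise asymptotic validity and no increase in asymptotic variance. We ask whether both promises can be made exact for the trial's hypothesis test without giving up any of the benefit. We study one-sided testing of a constant treatment effect in the normal linear model under 1:1 simple randomization. The covariates are fixed and arbitrary, apart from a leverage condition that makes their number proportional to the sample size. For every sample size above a threshold, which we do not compute, we construct a test that has exact size and strictly higher power than the analysis of covariance $t$-test. The power inequality holds for every positive effect, all regression coefficients, every error variance, and all external data, however biased. The same test is asymptotically maximin, among all tests of the same level, at every degree of disagreement between the trial and the external data, for disagreements that are not concentrated on a few participants. When the external predictions are asymptotically accurate, it has the limiting power of an oracle that knows the outcome model. Under the sharp null hypothesis and a Lindeberg condition, it remains asymptotically valid without the outcome model. The gain comes from randomization: for a fixed assignment, no test uniformly improves on the $t$-test.
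\end{abstract}

\section{Introduction}

A randomized trial that adjusts for many covariates spends part of its information on estimating their coefficients. With $n$ participants and $p$ coefficients, the analysis of covariance (ANCOVA) is about as precise as an analysis of $n-p$ participants in which the coefficients are known. External controls could supply the coefficients, but they may come from a population that differs from the trial population in unknown ways.

\citet{karlsson} proposed a way to use such data safely. Their randomization-aware estimators are consistent whether or not the populations are exchangeable, and their combined estimator has asymptotic variance no larger than that of the trial-only estimator. They expect the benefit under correctly specified models to arise in finite samples, where their guarantees do not apply, and they name small-sample coverage as a limitation.

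For a confirmatory trial, the exact version of their goal has three parts. The test should control the type I error for all external data. It should never be less powerful than the standard trial-only test. And when the external data are good, it should gain as much power as any valid test could. The first two requirements are often thought to exclude any gain, because external information cannot improve on a test that is already uniformly most powerful in the relevant class \citep{kopp}.

Here, we show that all three requirements can be met at once. We work in the normal linear model with a constant effect and 1:1 simple randomization, with $p$ proportional to $n$ in the sense of a leverage condition, and with $n$ sufficiently large. We construct a one-sided test whose size is exactly $\alpha$ and whose power exceeds that of the ANCOVA $t$-test at every point of the alternative, with no remainder term (Theorem~\ref{thm:dom}). The improvement is of first order, and it is asymptotically the best possible in a maximin sense (Theorem~\ref{thm:opt}). With accurate external predictions, it recovers all of the information that ANCOVA spends on the coefficients. No distribution is assumed for the covariates or for the external data.

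\section{Study design, data structure, and hypothesis}

\textbf{Study design and data structure:} For trial participant $i=1,\dots,n$ we observe baseline covariates $X_i$, which include an intercept, a treatment indicator $A_i$, and an outcome $Y_i$. The external data enter through $K$ vectors of predicted control outcomes $h_1,\dots,h_K\in\mathbb R^n$. These can be any functions of the external data and the trial covariates, such as predictions from different registries or different learning algorithms. Throughout, we condition on the trial covariates and the external data.

\textbf{Notation:} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, $\Phi$ for the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Let $V\subset\mathbb R^n$ be the column space of the covariate matrix $X$, let $P$ be the orthogonal projection onto $V$, and put $p=\dim V$ and $k=n-p$. Let $V_0$ consist of the vectors in $V$ that are orthogonal to the constant vector and to $h_1,\dots,h_K$. Let $P_0$ be the projection onto $V_0$, and put $d=\dim V_0$. We code the assignment as $Z_i=2A_i-1$.

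\textbf{Conditions:} Let $Y_i^a$ be the potential outcome under treatment $a$, with $Y_i=Y_i^{A_i}$. Fix $\rho>0$.

\emph{Condition 1:} $A_1,\dots,A_n$ are independent Bernoulli$(1/2)$ variables, independent of the potential outcomes.

\emph{Condition 2:} $Y_i^a=X_i^\top\beta+\tau a+\sigma\varepsilon_i$, where the $\varepsilon_i$ are independent $N(0,1)$ variables, and $\beta$, $\tau$ and $\sigma>0$ are unknown.

\emph{Condition 3:} $\sum_{i=1}^n P_{ii}(1-P_{ii})\ge\rho n$ and $K+1\le\rho n/2$.

Condition 1 holds by design. Condition 2 is the usual model under which the $t$-test is exact. Condition 3 can be checked before unblinding. Its first part holds when $p$ is a fixed fraction of $n$ and the leverages $P_{ii}$ are bounded away from one. None of the conditions relates the external population to the trial population.

\textbf{Hypothesis:} We test $\tau\le0$ against $\tau>0$ at a fixed level $\alpha\in(0,1/2)$. The standardized effect is $\delta=\tau\sqrt n/(2\sigma)$.

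\section{Testing using trial data alone}\label{sec:trial}

Define
\[
q=\frac{|(I-P)Z|^2}{n},\qquad \widehat\sigma^2=\frac{|(I-P)Y|^2}{k},\qquad W=\frac{Z^\top(I-P)Y}{\widehat\sigma\sqrt{nq}} .
\]
Small values of $q$ indicate covariate imbalance, and $q$ has mean $\bar q=k/n$. When $\tau=0$, the statistic $W$ has density $f(w)\propto(1-w^2/k)_+^{(k-3)/2}$. Let $w_\alpha$ be the upper $\alpha$ quantile of $f$. The ANCOVA $t$-statistic is $W\{(k-1)/(k-W^2)\}^{1/2}$, so the $t$-test rejects when $W>w_\alpha$. If $q=0$, as happens when everyone receives the same treatment, we let $W$ be an independent draw from $f$ in all tests.

If $p/n\to\gamma\in(0,1)$ and $\delta$ is fixed, the power of the $t$-test tends to $\Phi(\delta\sqrt{1-\gamma}-z_\alpha)$. An oracle that knows $\sigma$ and all coefficients other than the intercept has limiting power $\Phi(\delta-z_\alpha)$.

For a fixed assignment, none of this gap can be closed safely. The $t$-test is then uniformly most powerful unbiased \citep{lehmann}. A level-$\alpha$ test that is never less powerful is itself unbiased, so it is never more powerful. Any uniform improvement must therefore use the distribution of the assignment.

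\section{Existing approaches to using external information}

Methods that pool outcomes or borrow dynamically \citep{viele} gain power under exchangeability, and can inflate the type I error otherwise. Methods that use the external data only to build an adjustment \citep{schuler,gagnon,karlsson} retain the validity that randomization provides. Their efficiency guarantees, like those of \citet{shan}, concern variances and do not order exact power functions. Exact size is available from randomization tests \citep{zhu}, and from tests that use side information to redistribute power among alternatives \citep{hoff,sengupta}. These tests do not guarantee the power of the $t$-test at every alternative.

The closest results come from decision theory. Building on \citet{baranchik}, \citet{brown} showed that shrinking the slopes of a regression on random normal covariates uniformly improves the estimate of the intercept. \citet{spiess} obtained the corresponding result for unbiased estimation of a treatment effect. We use their central idea: shrinkage of many nuisance coefficients can help with one target parameter after averaging over the design. For tests, \citet{portnoy} gave an example of a Stein phenomenon. \citet{mardenperlman} and \citet{marden} studied invariant tests with jointly normal covariates and found that likelihood ratio tests can be inadmissible, although Marden's numerical work suggests that little is lost.

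A comparison of variances does not give a comparison of power functions. The latter must hold as the effect tends to zero, where the two tests must agree exactly. It must also hold as the effect tends to infinity, where both type II errors are governed by rare events, and as the external bias tends to infinity, where the available gain vanishes.

\section{A testing approach using external controls}

We first describe a class of exact tests that contains the $t$-test. We then choose a member of the class, compare it with the $t$-test, and show that its gain is asymptotically optimal.

\subsection{A class of exact tests}

The vector
\[
R=P_0Y/\widehat\sigma
\]
is the standardized part of the trial's fitted outcome model that the external predictions do not explain. It can be computed without the treatment labels. We let the critical value depend on $R$ and $Z$. Write $\E_Z$ for the average over the $2^n$ assignments (see Supplementary Material~\ref{app:class} for the proof).

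\begin{lemma}\label{lem:class}
Suppose that conditions 1 and 2 hold, that $k\ge2$, and that the measurable function $H$ satisfies
\begin{equation}\label{eq:calib}
\E_Z\int_{w_\alpha-H(r,Z)}^\infty f(w)\,dw=\alpha\qquad\text{for every }r\in V_0 .
\end{equation}
Then the test that rejects when $W+H(R,Z)>w_\alpha$ has rejection probability $\alpha$ when $\tau=0$, for all $\beta$ and $\sigma$.
\end{lemma}

Following the terminology of \citet{karlsson}, we call these tests randomization-aware. The choice $H\equiv0$ gives the $t$-test.

\subsection{A combined test}

Let $L=\log n$ and $\eta=n^{-0.45}$. For $r\in V_0$, define
\[
N(r)=\max\{\sqrt d,\ |r|,\ L\|r\|_\infty\},\qquad a(r)=\frac{d}{\sqrt k\,N(r)},\qquad \zeta(r,Z)=\frac{Z^\top r}{N(r)} .
\]
Put $u=P_0Z/\sqrt n$, and call an assignment \emph{typical} if it belongs to
\[
\cT=\bigl\{Z:\ |q-\bar q|\le\eta,\ \ \bigl||u|^2-d/n\bigr|\le\eta\bigr\}.
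\]
Define
\[
G(r,Z)=\begin{cases}a(r)\zeta(r,Z),&Z\in\cT,\\ n\,a(r)^2,&Z\notin\cT,\end{cases}
\qquad
T(v)=\begin{cases}v,&v\ge-L,\\ -L+\tanh(v+L),&v<-L.\end{cases}
\]
The \emph{combined test} rejects when
\begin{equation}\label{eq:test}
W+T\{G(R,Z)-b(R)\}>w_\alpha ,
\end{equation}
where $b(r)$ is chosen so that $H=T(G-b)$ satisfies \eqref{eq:calib}. Lemma~\ref{lem:shift} shows that, for large $n$, there is exactly one such value.

To interpret the statistic, let $B=d/N(R)^2\le1$. If $Z$ is typical and $q=\bar q$, then
\[
W+G(R,Z)=\frac{Z^\top(Y-\widehat h)}{\widehat\sigma\sqrt k},\qquad \widehat h=(1-B)\,PY+B\,(P-P_0)Y .
\]
The numerator is proportional to a randomization-aware estimator of $\tau$. Its outcome model $\widehat h$ combines the trial-only fit with a fit based on the external predictions, using a weight of positive-part James--Stein type \citep{james}.

The remaining features serve the exact power comparison. The term $L\|r\|_\infty$ limits the influence of any one participant, and $T$ limits how far the critical value can rise. On the rare atypical assignments, the test does not use $\zeta$ and is more liberal than the $t$-test. This matters for very large effects, where almost all type II errors of the $t$-test occur under severe imbalance. Moving type I error between more and less informative designs is an idea that goes back to \citet{cox}.

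\subsection{Comparison with the trial-only test}

Our main result is an inequality between exact power functions (see Supplementary Material~\ref{app:rand} to~\ref{app:dom} for the proof).

\begin{theorem}\label{thm:dom}
For every $\alpha\in(0,1/2)$ and $\rho>0$ there is an integer $n_*(\alpha,\rho)$ with the following property. Suppose that conditions 1 through 3 hold and that $n\ge n_*$. Then, for all $\beta$, all $\sigma>0$, and all external data:
\begin{enumerate}
\item[(i)] the combined test rejects with probability exactly $\alpha$ if $\tau=0$, and at most $\alpha$ if $\tau<0$;
\item[(ii)] for every $\tau>0$, its power is strictly greater than that of the ANCOVA $t$-test.
\end{enumerate}
\end{theorem}

The threshold $n_*$ does not depend on the covariates, the external data, or the parameters. For random covariates with any distribution, one can use the combined test when condition 3 holds and the $t$-test otherwise. For $n\ge n_*$, this procedure has exact size and is never less powerful than the $t$-test. Applying the test to $Y-\tau_0A$ covers any null value $\tau_0$, such as a non-inferiority margin.

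\subsection{Optimality of the gain}

We measure the disagreement between the two data sources by the \emph{drift} $\theta=P_0X\beta/\sigma$. It satisfies
\[
\sigma^2|\theta|^2\le\min_{c_0,\dots,c_K}\ \sum_{i=1}^n\Bigl(X_i^\top\beta-c_0-\sum_{j=1}^Kc_jh_{ji}\Bigr)^2 .
\]
Thus the drift is small as soon as one linear recalibration of the external predictions is accurate. For $\Delta\ge0$, let $\Theta_n(\Delta)$ be the set of $(\beta,\sigma)$ with $|\theta|^2\le n\Delta^2$ and $\|\theta\|_\infty\le\sqrt n/\log^2n$. The second restriction excludes drift that is concentrated on a few participants (see Supplementary Material~\ref{app:opt} for the proof of the next result).

\begin{theorem}\label{thm:opt}
Consider a sequence of trials satisfying conditions 1 through 3 with fixed $\rho$, in which $p/n\to\gamma$, $K/n\to0$, and $\delta>0$ is fixed. For $\Delta\in[0,\infty)$, put
\[
\pi(\Delta)=\Phi\left(\delta\sqrt{1-\frac{\gamma\Delta^2}{\gamma+\Delta^2}}-z_\alpha\right).
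\]
\begin{enumerate}
\item[(i)] If $|\theta|^2/n\to\Delta^2$ and $\|\theta\|_\infty=o(\sqrt n/\log n)$, the power of the combined test tends to $\pi(\Delta)$.
\item[(ii)] For any sequence of tests that have level $\alpha$ for all $\beta$, $\sigma$ and external data, the infimum of the power over $\Theta_n(\Delta)$ has upper limit at most $\pi(\Delta)$. For the combined test, this infimum tends to $\pi(\Delta)$ for every $\Delta$.
\end{enumerate}
\end{theorem}

The competitors in part (ii) may depend on $\Delta$ and may lose power to the $t$-test elsewhere. Hence neither adaptation to unknown drift nor the guarantee of Theorem~\ref{thm:dom} has a first-order cost.

The function $\pi$ runs from the oracle power at $\Delta=0$ to the power of the $t$-test as $\Delta\to\infty$. The oracle power is attained if one external prediction has mean squared error $o(\sigma^2/\log^2n)$ for the control means $X_i^\top\beta$. In that case ANCOVA would need about $p$ more participants to match the combined test. For example, take $\gamma=1/4$ and $\alpha=0.025$. An effect at which the $t$-test has limiting power $0.80$ is then detected with limiting power $0.90$.

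\subsection{Validity without the outcome model}

Randomization also protects the test when condition 2 fails (see Supplementary Material~\ref{app:robust} for the proof).

\begin{theorem}\label{thm:robust}
Consider a sequence of trials satisfying conditions 1 and 3 with fixed $\rho$. Suppose that the potential outcomes are fixed numbers with $Y_i^1=Y_i^0$ for all $i$, and that the residual vector $e=(I-P)Y$ is nonzero with $\|e\|_\infty/|e|\to0$. Then the rejection probability of the combined test tends to $\alpha$.
\end{theorem}

\section{Discussion}

In the model studied here, external controls can be used with exact type I error control and no possibility of losing power to ANCOVA, while recovering asymptotically all of the power lost to covariate adjustment when their predictions are accurate. This is consistent with the impossibility argument of Section~\ref{sec:trial}. Our probabilities average over the randomization, as those of a randomization test do. Conditional on the realized assignment, the combined test need not have level $\alpha$.

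The results have several limitations. The exponents in the construction were chosen for the proof, and the threshold $n_*$ that the proof would give is far beyond practical trial sizes. We report no numerical study. Exact evaluation of $b(R)$ involves an average over all assignments, and we have not analyzed the effect of approximating it. Theorem~\ref{thm:dom} concerns one-sided tests, normal errors and a constant effect, and its proof uses the symmetry of 1:1 simple randomization. A construction with usable constants, and extensions to unequal allocation and heterogeneous effects, remain open.

\clearpage
\appendix
\numberwithin{equation}{section}
\begin{center}\textbf{Supplementary Material}\end{center}

\section{Proofs}

All tests are invariant to rescaling $Y$, so under condition 2 we take $\sigma=1$. Then
\[
Y=m+\delta Z/\sqrt n+\varepsilon,\qquad m=X\beta+(\tau/2)\mathbf 1\in V,\qquad P_0m=\theta .
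\]
Put $\xi=\theta+P_0\varepsilon$. This vector is independent of $(Z,\widehat\sigma,W)$, and
\begin{equation}\label{eq:R}
R=(\xi+\delta u)/\widehat\sigma .
\end{equation}

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(\alpha,\rho)$ and may change from line to line. From Section~\ref{app:rand} onward, $n$ is large in terms of $(\alpha,\rho)$. Condition 3 gives $k\ge\rho n$ and $d\ge\rho n/2$, so that $0<a(r)^2\le1/\rho$.

We use the following elementary facts.
\begin{itemize}
\item The density $f$ is log-concave and satisfies $f(w)+|f'(w)|\le Ce^{-w^2/4}$. As $n\to\infty$, $f$ and $f'$ converge locally uniformly to $\Phi'$ and $\Phi''$, and $0<w_\alpha\to z_\alpha$.
\item The function $T$ is twice continuously differentiable, with $0<T'\le1$, $|T''|\le1$ and $\max(v,-L-1)\le T(v)\le\max(v,0)$.
\item The map $Z\mapsto-Z$ preserves $q$ and $\cT$, and changes the sign of $\zeta$.
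\item For fixed $r$, we have $|\zeta|\le\sqrt n$, $\E_Z\zeta^2\le1$ and $\E_Z\zeta^4\le3$. The coefficient of each $Z_i$ in $\zeta$ is at most $1/L$ in absolute value.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:class}}\label{app:class}

Let $\delta=0$. The direction of $(I-P)\varepsilon$ is uniform and independent of its length. Hence $W$, $\widehat\sigma$, $Z$ and $\xi$ are independent, and $W$ has density $f$. By \eqref{eq:R}, $R$ is independent of $(Z,W)$. The rejection probability given $R=r$ is therefore the left side of \eqref{eq:calib}. \qed

\subsection{The randomization distribution of the imbalance}\label{app:rand}

The type II error of the $t$-test weights an assignment roughly by $e^{-\delta^2q/2}$. The next lemma controls this weighting. Put
\[
U=\bar q-q=\frac{Z^\top PZ-p}{n},\qquad \nu=\frac{\delta^2}{n},\qquad M(\delta)=\E_Ze^{\delta^2U/2}.
\]
Jensen's inequality gives $M(\delta)\ge1$.

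\begin{slemma}\label{lem:rand}
\begin{enumerate}
\item[(a)] For $|t|\le1/4$, $\E_Ze^{tnU}\le e^{2nt^2}$. Also, $\Pr[Z\notin\cT]\le4\exp(-n^{0.1}/8)$.
\item[(b)] $\log M(\delta)\ge\rho\,\delta^2\min(\nu,1)/(2\pi^2)$.
\item[(c)] If $\nu<1$ and $\ell\in\mathbb R^n$, then $\E_Z[e^{\delta^2U/2}\cosh(\ell^\top Z)]\le M(\delta)\exp[|\ell|^2/\{2(1-\nu)\}]$.
\item[(d)] Fix $C_0>0$ and put $M_0(\delta)=\E_Z\exp(\delta^2U/2-C_0\delta|U|)$. If $n$ is large in terms of $(\rho,C_0)$ and $0<\delta\le n^{0.4}$, then $M_0(\delta)\ge1/2$ and, for all $\ell\in\mathbb R^n$,
\[
\E_Z\bigl[\mathbf 1_\cT\,e^{\delta^2U/2}\{\cosh(\ell^\top Z)-1\}\bigr]\le1.01\,M_0(\delta)\bigl(e^{0.505|\ell|^2}-1\bigr).
\]
\end{enumerate}
\end{slemma}

Part (b) uses Gaussian sign rounding, as in \citet{goemans}. Part (c) uses the Gaussian representation of a high-temperature spin system, as in \citet{bauerschmidt}.

\begin{proof}
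Let $g\sim N(0,I_n)$ be independent of $Z$.

(a) For an orthogonal projection $\Pi$ and $0\le t\le1/4$, the inequality $\cosh x\le e^{x^2/2}$ gives
\[
\E e^{t|\Pi Z|^2}=\E e^{\sqrt{2t}\,g^\top\Pi Z}\le\E e^{t|\Pi g|^2}=(1-2t)^{-\operatorname{tr}\Pi/2}\le e^{t\operatorname{tr}\Pi+2nt^2}.
\]
Since $|Z|^2=n$, applying this to $I-\Pi$ gives the same final bound for $-1/4\le t\le0$. Taking $\Pi=P$ proves the first claim. Markov's inequality with $t=\pm\eta/4$ and $\Pi\in\{P,P_0\}$ proves the second.

(b) Let $O$ be $P$ with its diagonal set to zero. Then $nU=Z^\top OZ$, the eigenvalues of $O$ lie in $[-1,1]$, and
\[
F:=\sum_{i,j}O_{ij}^2=\sum_iP_{ii}(1-P_{ii})\ge\rho n .
\]
For $0\le\lambda\le1/2$, let $Z'$ be the vector of signs of a $N(0,I+\lambda O)$ vector. Then
\[
\E[Z'^\top OZ']=\frac2\pi\sum_{i,j}O_{ij}\arcsin(\lambda O_{ij})\ge\frac{2\lambda F}{\pi}.
\]
The Kullback--Leibler divergence of the law of $Z'$ from that of $Z$ is at most that of $N(0,I+\lambda O)$ from $N(0,I)$. The latter is at most $\lambda^2F/2$, because $x-\log(1+x)\le x^2$ for $|x|\le1/2$. A change of measure and Jensen's inequality give $\log M(\delta)\ge\nu\lambda F/\pi-\lambda^2F/2$. Take $\lambda=\min(\nu,1)/\pi$.

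(c) Up to a factor that does not depend on $\ell$, the function
\[
\ell\mapsto\E_Z\bigl[e^{\delta^2U/2+\ell^\top Z}\bigr]\,e^{-|\ell|^2/\{2(1-\nu)\}}
\]
equals
\[
\int_{\mathbb R^n}\exp\Bigl\{\sum_i\log\cosh\bigl((\ell+\sqrt\nu Px)_i\bigr)-\frac{|x|^2}2-\frac{|\ell|^2}{2(1-\nu)}\Bigr\}dx .
\]
The exponent is jointly concave in $(\ell,x)$. Indeed, $y\mapsto\log\cosh y-y^2/2$ is concave, and the quadratic form $|\ell+\sqrt\nu Px|^2-|x|^2-|\ell|^2/(1-\nu)$ is nonpositive by the Cauchy--Schwarz inequality. Marginals of log-concave functions are log-concave \citep{prekopa}. The displayed function is therefore log-concave. It is also even, so it is largest at $\ell=0$. The symmetry $Z\mapsto-Z$ turns this into (c).

(d) Let $\E_\nu$ denote expectation under the weights $e^{\delta^2U/2}/M(\delta)$, and put $t=\nu+n^{-1/2}=o(1)$. By Jensen's inequality and (a),
\[
\exp(tn\,\E_\nu|U|)\le\E_\nu e^{tn|U|}\le\E_Ze^{2tn|U|}\le2e^{8nt^2}.
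\]
Thus $\E_\nu|U|\le9t$. Jensen's inequality again gives
\[
M_0(\delta)\ge M(\delta)\exp\{-9C_0(\delta^3/n+\delta/\sqrt n)\}.
\]
If $\delta\le n^{0.3}$, then $M_0(\delta)\ge\{1-o(1)\}M(\delta)$, and the claims follow from (c). If $n^{0.3}\le\delta\le n^{0.4}$, then (b) gives $\log M_0(\delta)\ge c\delta^4/n\ge c\delta^2n^{-0.4}\ge\delta^2\eta$. In this case $M_0(\delta)\ge1$, and $e^{\delta^2U/2}\le M_0(\delta)$ on $\cT$. The remaining claim follows from $\E_Z\cosh(\ell^\top Z)\le e^{|\ell|^2/2}$.
\end{proof}

\subsection{The calibration constant and the effect of treatment on the statistic}

By \eqref{eq:R}, a treatment effect moves $R$ in the direction $u$. For $r\in V_0$, write $a=a(r)$, $b=b(r)$, $\zeta=\zeta(r,Z)$, and
\[
v_t=v_t(Z)=G(r+tu,Z)-b(r+tu).
\]
Since $N$ is $L$-Lipschitz, $N\ge\sqrt d$ and $|u|\le1$, we have
\begin{equation}\label{eq:aratio}
(1+L|t|/\sqrt d)^{-1}\le a(r+tu)/a\le1+L|t|/\sqrt d\le1+|t| .
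\end{equation}

\begin{slemma}\label{lem:shift}
The value $b(r)$ exists and is unique. Moreover:
\begin{enumerate}
\item[(a)] $|b|\le Ca^2$. In particular, $v_t\ge(n-C)\,a(r+tu)^2>0$ for $Z\notin\cT$.
\item[(b)] For all $t$ and $Z$, $|v_t-v_0|\le n|t|(1+|t|)^2a^2$.
\item[(c)] For $|t|\le2n^{0.4}$ and $Z\in\cT$,
\[
\bigl|v_t-v_0-t\sqrt{\bar q}\,a^2\bigr|\le CL|t|a^2\bigl(n^{-0.1}+|\zeta|/\sqrt n\bigr).
\]
\end{enumerate}
\end{slemma}

\begin{proof}
Let $Q(v)=\int_{w_\alpha-T(v)}^\infty f$, so that $b$ solves $\E_ZQ(G-b)=\alpha$. The function $Q$ is nondecreasing, $Q(0)=\alpha$, and $|Q'|+|Q''|\le C$. Also, $Q(v)$ and $Q'(v)$ converge locally uniformly to $\Phi(v-z_\alpha)$ and its derivative. We have $\Pr[|G|>x]\le1/(\rho x^2)+\Pr[Z\notin\cT]$, uniformly in $r$. It follows that solutions exist and lie in a fixed interval $[-C,C]$, and that $\E_ZQ'(G-x)\ge c$ for $x$ in this interval. This proves uniqueness.

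Expand $Q(G)$ about zero. On $\cT$ the linear term cancels by symmetry, so
\[
|\E_ZQ(G)-\alpha|\le Ca^2+Cna^2\Pr[Z\notin\cT]\le Ca^2 .
\]
Together with the lower bound on $\E_ZQ'$, this proves (a).

Let a dot denote differentiation along a line in $V_0$ with fixed direction $e$, where $|e|\le1$. Along the line, $N$ and $G$ are locally Lipschitz. So is $b$, by the lower bound on $\E_ZQ'$. Almost everywhere, with all quantities evaluated at the current point,
\begin{equation}\label{eq:Gdot}
\dot G=\frac aN\,(Z^\top e-2\zeta\dot N)\ \text{ on }\cT,\qquad \dot G=-\frac{2na^2\dot N}{N}\ \text{ off }\cT .
\end{equation}
Here $|\dot N|\le L$ and $a/N=a^2\sqrt k/d\le Ca^2/\sqrt n$. Since $\E_Z|Z^\top e|\le1$ and $\E_Z|\zeta|\le1$,
\begin{equation}\label{eq:bdot}
|\dot b|=\frac{|\E_Z[Q'(G-b)\dot G]|}{\E_ZQ'(G-b)}\le\frac{CLa^2}{\sqrt n}.
\end{equation}

Now fix an assignment $Z$. The bound \eqref{eq:bdot} holds in every direction, so we may take $e=u$. Equations \eqref{eq:Gdot} and \eqref{eq:bdot} give $|dv_x/dx|\le n\,a(r+xu)^2$, and \eqref{eq:aratio} gives (b).

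For (c), let $|x|\le2n^{0.4}$. Then $a(r+xu)=a\{1+O(Ln^{-0.1})\}$ and $|\zeta(r+xu,Z)|\le2|\zeta|+C|x|$. Because $Z^\top u=\sqrt n|u|^2$, the first term of $\dot G$ on $\cT$ is
\[
a(r+xu)^2\sqrt{\bar q}\;\frac{n|u|^2}{d}=a^2\sqrt{\bar q}\,\{1+O(Ln^{-0.1})\}.
\]
The second term of $\dot G$, and also $\dot b$, are at most $CLa^2(|\zeta|+n^{0.4})/\sqrt n$ in absolute value. Integrating over $x$ proves (c).
\end{proof}

\subsection{A formula for the difference in power}

Let $\Gamma(\delta)$ be the rejection probability of the combined test minus that of the $t$-test, conditional on $\xi$. We will show that $\Gamma(\delta)>0$ for every $\delta>0$ and every $\xi$.

Given $Z$, the likelihood ratio of $(I-P)Y$ relative to $\delta=0$ is $\exp(\delta\widehat\sigma\sqrt q\,W-\delta^2q/2)$. Let $s$ have the null distribution of $\widehat\sigma$, so that $ks^2\sim\chi^2_k$. Put
\[
r=\frac\xi s,\qquad t=\frac\delta s,\qquad \mu=\delta s\sqrt q,\qquad
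\psi_\delta(v)=e^{-\delta^2q/2}\int_{w_\alpha-T(v)}^{w_\alpha}e^{\mu w}f(w)\,dw .
\]
The function $\psi_\delta$ is nondecreasing, vanishes at zero, and depends on $Z$ only through $q$. By \eqref{eq:R},
\begin{equation}\label{eq:Gamma}
\Gamma(\delta)=\E_sD(s),\qquad D(s)=\E_Z\psi_\delta(v_t).
\end{equation}

Put $a_1=a(\xi)$. From the definition of $N$,
\begin{equation}\label{eq:a1}
\min(1,s)\,a_1\le a\le\max(1,s)\,a_1 .
\end{equation}
Large drift makes $a_1$ arbitrarily small. Every bound below is proportional to $a_1^2$, which is what makes the result uniform in the drift. Let $E=\{|s-1|>n^{-1/4}\}$. The chi-squared tail bound gives $\Pr[E]\le2e^{-c\sqrt n}$.

\begin{slemma}\label{lem:crude}
Let $D_\cT(s)=\E_Z[\mathbf 1_\cT\psi_\delta(v_t)]$. Then $D\ge D_\cT$. For every $\delta>0$ and every event $S$ determined by $s$,
\[
\E_s[\mathbf 1_S|D_\cT(s)|]\le Cn\,a_1^2\,\Pr[S]^{1/4}\exp\{-\delta^2\bar q/2+\delta^2\eta+3L\delta\}.
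\]
\end{slemma}

\begin{proof}
The first claim holds because $v_t>0$ off $\cT$. For $Z\in\cT$, Lemma~\ref{lem:shift} gives $|v_t(\pm Z)\mp a\zeta|\le Cn(1+t)^3a^2$. Hence
\[
|\psi_\delta(v_t(Z))+\psi_\delta(v_t(-Z))|\le Cn(1+t)^3a^2\,(\sup|\psi_\delta'|+\sup|\psi_\delta''|).
\]
Since $T\ge-L-1$ and $0\le\mu\le\delta s$, the sum of the two suprema is at most
\[
C\exp\{2L\delta s-\delta^2(\bar q-\eta)/2\}.
\]
Next, $(1+t)^3a^2\le e^{3\delta}(1+1/s)^3(1+s)^2a_1^2$, and the fourth moment of $(1+1/s)^3(1+s)^2$ is bounded. Gaussian concentration gives $\E e^{xs}\le e^{x+x^2/(2k)}$ for $x\ge0$. Apply H\"older's inequality with exponents $4,4,2$ to $\mathbf 1_S$, $(1+1/s)^3(1+s)^2$ and $e^{2L\delta s}$. The claim follows because $4L^2/k\le\eta/2$ and $L\ge3$.
\end{proof}

\subsection{Bounded effects}

Write $\varsigma^2=\E_Z\zeta^2=|r|^2/N(r)^2\le1$.

\begin{slemma}\label{lem:small}
Fix $\delta_1>0$.
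\begin{enumerate}
\item[(a)] Take any sequence of designs and vectors $r$, with $n\to\infty$, along which $\bar q$, $a$ and $\varsigma$ converge. Denote the limits by the same letters. Then $b\to z_\alpha(\sqrt{1+a^2\varsigma^2}-1)$. If also $s\to1$, and $\delta$ converges with $0<|\delta|\le\delta_1$, then
\[
D(s)\to\Phi\left(\frac{(1+a^2)\,\delta\sqrt{\bar q}}{\sqrt{1+a^2\varsigma^2}}-z_\alpha\right)-\Phi(\delta\sqrt{\bar q}-z_\alpha).
\]
\item[(b)] Uniformly over $\xi$ and $0<|\delta|\le\delta_1$, we have $\E_s[\mathbf 1_E|D(s)|]=o(|\delta|a_1^2)$.
\item[(c)] If $n$ is large in terms of $(\alpha,\rho,\delta_1)$, then $\Gamma(\delta)/\delta>0$ for all $\xi$ and all $0<|\delta|\le\delta_1$.
\end{enumerate}
\end{slemma}

\begin{proof}
In this proof, constants may depend on $\delta_1$. Let $\chi$ be twice continuously differentiable with $\chi(0)=0$, and let it depend on $Z$ only through $q$. Taylor's formula, with the term $\chi'(0)a\zeta$ cancelled by symmetry, gives
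\begin{equation}\label{eq:taylor}
\begin{split}
\frac{\E_Z\chi(v_0)}{a^2}={}&\E_Z\left[\mathbf 1_\cT\left\{\zeta^2\int_0^1(1-x)\chi''(xa\zeta)\,dx-\frac b{a^2}\int_0^1\chi'(a\zeta-xb)\,dx\right\}\right]\\
&+O\bigl(n\Pr[Z\notin\cT]\,\sup|\chi'|\bigr).
\end{split}
\end{equation}
The calibration equation says that $\E_Z\psi_0(v_0)=0$. With $\chi_\delta=(\psi_\delta-\psi_0)/\delta$, we therefore have
\begin{equation}\label{eq:quot}
\frac{D(s)}{\delta a^2}=\E_Z\left[\frac{v_t-v_0}{\delta a^2}\int_0^1\psi_\delta'\{v_0+x(v_t-v_0)\}\,dx\right]+\frac{\E_Z\chi_\delta(v_0)}{a^2}.
\end{equation}
With $w=w_\alpha-T(v)$,
\[
\psi_\delta'(v)=e^{\mu w-\delta^2q/2}f(w)T'(v),\qquad \partial_\delta\psi_\delta'(v)=(s\sqrt q\,w-\delta q)\,\psi'_\delta(v).
\]
The function $\chi_\delta$ is the average of $\partial_\delta\psi_\delta$ over effects between $0$ and $\delta$. The Gaussian bound on $f$ and $f'$ thus shows that the first two derivatives of $\psi_\delta$ and $\chi_\delta$ are bounded by $Ce^{Cs^2}$.

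These bounds, \eqref{eq:a1}, \eqref{eq:taylor}, \eqref{eq:quot} and Lemma~\ref{lem:shift} give
\[
|D(s)|\le Cn|\delta|a_1^2(1+1/s)^3e^{Cs^2}.
\]
For large $n$, the second moment of $(1+1/s)^3e^{Cs^2}$ is bounded. The Cauchy--Schwarz inequality proves (b).

Now take a sequence as in (a), and pass to a subsequence along which the bounded ratio $b/a^2$ converges. We have three convergence statements.
\begin{itemize}
\item By Lindeberg's theorem, $\zeta$ converges in distribution to $N(0,\varsigma^2)$. Also, $\zeta^2$ is uniformly integrable.
\item By Lemma~\ref{lem:shift}(b,c) and Lemma~\ref{lem:rand}(a), $(v_t-v_0)/(\delta a^2)\to\sqrt{\bar q}$ in $L^1$.
\item Uniformly over $Z\in\cT$, the first two derivatives of $\psi_0$, $\psi_\delta$ and $\chi_\delta$ converge boundedly and locally uniformly to those of their Gaussian counterparts. These are obtained from
\[
\psi^\infty_\delta(v)=\Phi(\delta\sqrt{\bar q}-z_\alpha+v)-\Phi(\delta\sqrt{\bar q}-z_\alpha),
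\]
with the difference quotient read as a derivative if $\delta\to0$.
\end{itemize}
We can therefore pass to the limit in the right sides of \eqref{eq:taylor} and \eqref{eq:quot}.

First take $\chi=\psi_0$ in \eqref{eq:taylor}, so that the left side is zero. This step involves neither $s$ nor $\delta$. Let $\bar b$ be the limit of $b/a^2$. If the limit $a$ is positive, the limiting equation is $\E\Phi(a\zeta-a^2\bar b-z_\alpha)=\alpha$. If it is zero, the equation is $(z_\alpha\varsigma^2/2-\bar b)\Phi'(z_\alpha)=0$. In both cases the unique solution is
\[
\bar b=\frac{z_\alpha\varsigma^2}{1+\sqrt{1+a^2\varsigma^2}} .
\]

Next, \eqref{eq:quot} converges to a limit $\Omega(a,\delta)$. This limit is given by the right sides of \eqref{eq:quot} and \eqref{eq:taylor}, with the Gaussian counterparts and this value of $\bar b$. For fixed $\bar q$ and $\varsigma$, that integral expression is continuous on $[0,\rho^{-1/2}]\times[-\delta_1,\delta_1]$. For $a>0$ and $\delta\ne0$, reversing the Taylor expansions gives
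\[
\Omega(a,\delta)=\frac{\E\,\psi^\infty_\delta(a\zeta+a^2\delta\sqrt{\bar q}-a^2\bar b)}{\delta a^2}
=\frac{\Phi(\lambda\delta\sqrt{\bar q}-z_\alpha)-\Phi(\delta\sqrt{\bar q}-z_\alpha)}{\delta a^2},
\]
where $\lambda=(1+a^2)/\sqrt{1+a^2\varsigma^2}$. The limits do not depend on the subsequence, which proves (a).

Since $\lambda\ge\sqrt{1+a^2}\ge1+ca^2$ and $\bar q\ge\rho$, we have $\Omega\ge c_1$ for a constant $c_1=c_1(\alpha,\rho,\delta_1)>0$. By continuity, this also holds when $a=0$ or $\delta=0$. Every sequence of configurations with $|s-1|\le n^{-1/4}$ and $0<|\delta|\le\delta_1$ has a subsequence as in (a). Hence, for all large $n$, we have $D(s)/\delta\ge c_1a^2/2\ge ca_1^2$ outside $E$. Combining this with (b) and \eqref{eq:Gamma} proves (c).
\end{proof}

\subsection{Intermediate effects}

\begin{slemma}\label{lem:mid}
There is $\delta_1=\delta_1(\alpha,\rho)$ such that, for large $n$, $\Gamma(\delta)>0$ for all $\xi$ and all $\delta_1\le\delta\le n^{0.4}$.
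\end{slemma}

\begin{proof}
\emph{Step 1: an exponential bound.} The function $J_\mu(x)=\int_{-\infty}^xe^{\mu w}f(w)\,dw$ is log-concave, as the integral of a log-concave function. Write $J_\mu=J_\mu(w_\alpha)$ and $\kappa_\mu=e^{\mu w_\alpha}f(w_\alpha)/J_\mu$. The tangent inequality for $\log J_\mu(\cdot)$ and the bound $T(v)\ge v$ give
\begin{equation}\label{eq:tangent}
\int_{w_\alpha-T(v)}^{w_\alpha}e^{\mu w}f(w)\,dw\ge J_\mu\,(1-e^{-\kappa_\mu v})\qquad\text{for all }v .
\end{equation}
We have $J_\mu=e^{\mu w_\alpha}\int_0^\infty e^{-\mu x}f(w_\alpha-x)\,dx$. Since $f$ is uniformly Lipschitz, $1/\kappa_\mu=1/\mu+O(1/\mu^2)$. Also, $\partial_\mu\log J_\mu$ is the mean of the tilted density truncated at $w_\alpha$. It increases with $\mu$ and is at most $w_\alpha$, so it is bounded for $\mu\ge0$.

Suppose that $|s-1|\le n^{-1/4}$, and put
\[
\mu_0=\delta\sqrt{\bar q},\qquad \bar\mu=s\mu_0,\qquad \omega=\mu_0a,\qquad g=1-e^{-0.9\omega^2}.
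\]
For all $Z$ we have $|\mu-\bar\mu|\le C\delta|U|$, and on $\cT$ this is $O(n^{-0.05})$. Choose $\delta_1$ large and then $n$ large. Then, on $\cT$, the ratios $J_\mu/J_{\bar\mu}$, $\kappa_\mu/\mu_0$ and $\kappa_{\bar\mu}/\mu_0$ all lie in $[0.99,1.01]$. We may also assume that $1-e^{-\kappa_{\bar\mu}}\ge0.99$ and $|b|\le0.005\,\mu_0a^2$.

\emph{Step 2: typical assignments.} For $Z\in\cT$, Lemma~\ref{lem:shift}(c) gives
\[
v_t(\pm Z)\ge\pm a\zeta+0.99\,\mu_0a^2-CL\delta a^2|\zeta|/\sqrt n .
\]
Put $x=\omega|\zeta|$ and $\epsilon=CL\omega/\sqrt n$. Then $\epsilon=o(1)$ and $\epsilon=o(\omega)$, uniformly. The average of $e^{-\kappa_\mu v_t}$ over the pair $\pm Z$ is at most
\[
e^{-0.98\omega^2}\cosh(1.01x)\,e^{\epsilon x}.
\]
Now
\[
\log\cosh(1.1x)-\log\cosh(1.01x)\ge0.09\,x\tanh x\ge0.06\min(x,x^2),
\]
and $\epsilon x-0.06\min(x,x^2)\le\epsilon^2/0.24=o(\omega^2)$ once $\epsilon\le0.06$. The average is therefore at most $e^{-0.9\omega^2}\cosh(1.1\omega\zeta)$. By \eqref{eq:tangent}, the average of $\psi_\delta(v_t)$ over the pair is at least
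\begin{equation}\label{eq:typ}
J_{\bar\mu}\,e^{-\delta^2q/2}\bigl[0.99\,g-1.01\,e^{-0.9\omega^2}\{\cosh(1.1\omega\zeta)-1\}\bigr].
\end{equation}

\emph{Step 3: atypical assignments.} For $Z\notin\cT$, Lemma~\ref{lem:shift}(a) and \eqref{eq:aratio} give $v_t\ge na^2/2\ge v_*$, where $v_*=\min(\mu_0a^2,1)$. For $w\in[w_\alpha-v_*,w_\alpha]$, we have $e^{\mu w}\ge e^{\bar\mu w-C_0\delta|U|}$ with a constant $C_0=C_0(\alpha,\rho)$. Applying \eqref{eq:tangent} at $\bar\mu$ gives
\begin{equation}\label{eq:atyp}
\psi_\delta(v_t)\ge J_{\bar\mu}\,e^{-\delta^2q/2-C_0\delta|U|}(1-e^{-\kappa_{\bar\mu}v_*})\ge0.99\,g\,J_{\bar\mu}\,e^{-\delta^2q/2-C_0\delta|U|}.
\end{equation}

\emph{Step 4: averaging.} Average \eqref{eq:typ} and \eqref{eq:atyp} over $Z$. Apply Lemma~\ref{lem:rand}(d) with $\ell=1.1\,\omega r/N(r)$, for which $0.505|\ell|^2\le0.62\,\omega^2$. We obtain
\[
D(s)\ge J_{\bar\mu}\,e^{-\delta^2\bar q/2}M_0(\delta)\bigl\{0.99\,g-1.01^2e^{-0.9\omega^2}(e^{0.62\omega^2}-1)\bigr\}.
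\]
By convexity, $e^{-0.9\omega^2}(e^{0.62\omega^2}-1)\le(0.62/0.9)\,g$. The expression in braces is thus at least $0.28\,g$. We also have $g\ge ca_1^2$, $J_{\bar\mu}\ge c/\delta$ and $M_0(\delta)\ge1/2$. Hence $D(s)\ge ca_1^2e^{-\delta^2\bar q/2}/\delta$ outside $E$. Lemma~\ref{lem:crude} with $S=E$ now gives
\[
\Gamma(\delta)\ge a_1^2e^{-\delta^2\bar q/2}\bigl[cn^{-0.4}-Cn\exp\{-c\sqrt n+n^{0.35}+3Ln^{0.4}\}\bigr],
\]
which is positive for large $n$.
\end{proof}

\subsection{Large effects}

\begin{slemma}\label{lem:large}
For large $n$, $\Gamma(\delta)>0$ for all $\xi$ and all $\delta\ge n^{0.4}$.
\end{slemma}

\begin{proof}
Atypical assignments contribute a nonnegative amount to \eqref{eq:Gamma} for every $s$. Suppose that $s\in[1/2,2]$, an event of probability at least $1/2$, and that $Z\notin\cT$. By Lemma~\ref{lem:shift}(a), \eqref{eq:aratio} and \eqref{eq:a1},
\[
v_t\ge v_*:=\rho a_1^2/(1+\delta)^2,\qquad v_*\le1 .
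\]
On $[w_\alpha-v_*,w_\alpha]$ we have $f\ge c$ and $\mu w\ge-2\delta$. Therefore $\psi_\delta(v_t)\ge ca_1^2e^{-4\delta-\delta^2q/2}$.

Since $\E_Z[\mathbf 1_{\cT^c}e^{\delta^2U/2}]\ge M(\delta)-e^{\delta^2\eta/2}$, Lemma~\ref{lem:crude}, with $S$ the whole space, gives
\[
\Gamma(\delta)\ge a_1^2e^{-\delta^2\bar q/2}\Bigl[ce^{-4\delta}\{M(\delta)-e^{\delta^2\eta/2}\}-Cn\,e^{\delta^2\eta+3L\delta}\Bigr].
\]
Lemma~\ref{lem:rand}(b) gives $\log M(\delta)\ge c\delta^2n^{-0.2}$. Uniformly over $\delta\ge n^{0.4}$, each of $\delta^2\eta$, $L\delta$ and $\log n$ is $o(\delta^2n^{-0.2})$. The bracket is therefore positive for large $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dom}}\label{app:dom}

Lemma~\ref{lem:class} gives the claim for $\tau=0$. We next show that there is $\delta_2=\delta_2(\alpha,\rho)$ such that the rejection probability is at most $\alpha$ for $\delta\le-\delta_2$.

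The function $x\mapsto|\xi+xu|$ is convex, with derivative $u^\top(\xi+xu)/|\xi+xu|$. Also, $Z^\top r=\sqrt n\,u^\top r$ for $r\in V_0$. For $\delta<0$ it follows that $Z^\top R/|R|\le Z^\top\xi/|\xi|$ almost surely. Hence, on $\cT$,
\[
T\{G(R,Z)-b(R)\}\le\rho^{-1/2}\,|Z^\top\xi|/|\xi|+C .
\]
The variable $Z^\top\xi/|\xi|$ has second moment one. So there is a constant $x_0$ that the right side exceeds with probability at most $\alpha/3$.

Given $Z\in\cT$, the $t$-statistic has a noncentral $t$ distribution with $k-1$ degrees of freedom and noncentrality $\delta\sqrt q\le-\delta_2\sqrt{\rho/2}$. This family is stochastically increasing in the noncentrality. For $\delta_2$ large and then $n$ large, we thus have $\Pr[Z\in\cT,\ W>w_\alpha-x_0]\le\alpha/3$. Finally, $\Pr[Z\notin\cT]\le\alpha/3$ for large $n$. The three bounds add to $\alpha$.

Now take $\delta_1\ge\delta_2$ large enough for Lemma~\ref{lem:mid}, and then take $n_*$ large enough for all of the preceding statements. For $-\delta_1\le\delta<0$, Lemma~\ref{lem:small}(c) shows that the combined test rejects less often than the $t$-test, and hence with probability below $\alpha$. This completes (i). Lemmas~\ref{lem:small}(c), \ref{lem:mid} and~\ref{lem:large} give $\Gamma(\delta)>0$ for every $\delta>0$ and every $\xi$. Averaging over $\xi$ proves (ii). \qed

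\subsection{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

(i) We have $d/n\to\gamma$ and $\bar q\to1-\gamma$. Since $\xi=\theta+P_0\varepsilon$ and $\|P_0\varepsilon\|_\infty=O_P(\sqrt{\log n})$, it follows that $|\xi|^2/n\to\gamma+\Delta^2$ and $L\|\xi\|_\infty/\sqrt n\to0$ in probability. Thus, in probability and uniformly over $s$ outside $E$,
\[
\varsigma\to1,\qquad a^2\to\frac{\gamma^2}{(1-\gamma)(\gamma+\Delta^2)} .
\]
The power of the $t$-test tends to $\Phi(\delta\sqrt{1-\gamma}-z_\alpha)$. By Lemma~\ref{lem:small}(a,b) and the bound $|\Gamma|\le1$, the power of the combined test tends to $\Phi\{\delta\sqrt{(1-\gamma)(1+a^2)}-z_\alpha\}$, with $a^2$ at its limit. This equals $\pi(\Delta)$, because
\[
1-\gamma+\frac{\gamma^2}{\gamma+\Delta^2}=1-\frac{\gamma\Delta^2}{\gamma+\Delta^2}.
\]

(ii) Fix $0\le\lambda<\Delta^2/\gamma$, or $\lambda=0$ if $\Delta=0$. Take $\sigma=1$, and give $m$ the prior $N(0,\lambda P_0)$ under both the null and the alternative. This is a prior on $\beta$ in each case, because $V$ contains the constant vector. Then $\theta=m$, and the prior probability of $\Theta_n(\Delta)$ tends to one.

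Given $Z$, the two marginal laws of $Y$ are normal with covariance $I+\lambda P_0$ and means $0$ and $\delta Z/\sqrt n$. Their log likelihood ratio is conditionally normal, with mean $\mp I_n/2$ and variance
\[
I_n=\delta^2\Bigl(1-\frac{\lambda}{1+\lambda}|u|^2\Bigr)\ \longrightarrow\ I_\infty=\delta^2\Bigl(1-\frac{\gamma\lambda}{1+\lambda}\Bigr)
\]
in probability. By the Neyman--Pearson lemma, the prior average power of any level-$\alpha$ test is at most $\Phi(\sqrt{I_\infty}-z_\alpha)+o(1)$. The same bound holds for its infimum power over $\Theta_n(\Delta)$. Letting $\lambda\uparrow\Delta^2/\gamma$ gives the upper bound $\pi(\Delta)$.

Finally, every sequence of parameters in $\Theta_n(\Delta)$ has a subsequence to which (i) applies with some $\Delta'\le\Delta$. Since $\pi(\Delta')\ge\pi(\Delta)$, the combined test attains the bound. \qed

\subsection{Proof of Theorem~\ref{thm:robust}}\label{app:robust}

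Under the sharp null hypothesis, $R$ and $e$ are fixed orthogonal vectors, and $W=\sqrt{\bar q/q}\;Z^\top e/|e|$ on $\cT$. Pass to a subsequence along which $\bar q$, $a(R)$ and $\varsigma=|R|/N(R)$ converge. By Lindeberg's theorem and Lemma~\ref{lem:rand}(a), the pair $(W,\zeta(R,Z))$ converges in distribution to independent centered normal variables with variances $1$ and $\varsigma^2$. By Lemma~\ref{lem:small}(a), $w_\alpha+b(R)\to z_\alpha\sqrt{1+a^2\varsigma^2}$.

With probability tending to one, the assignment is typical and $T$ acts as the identity. Then \eqref{eq:test} reads $W+a\zeta>w_\alpha+b(R)$, and the probability of this event tends to $\alpha$. Every subsequence has a further subsequence of this kind, which proves the claim. \qed

\end{document}
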